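\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\pa}{pa}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\title{A Short Completeness Proof for Identification With\\ Ancestral Interventional Marginals as Inputs}
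\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An identification algorithm tries to write a counterfactual distribution in terms of distributions for which data exist. It is \emph{complete} if it gives up only when this is impossible. Lee and Shpitser derived completeness of their aID algorithm, whose inputs are ancestral marginals of arbitrary interventional distributions, from the thicket construction for surrogate experiments. In this paper we give a direct proof that uses no earlier non-identification result. We perturb a Bayesian network so that every interventional distribution changes by an explicit linear term, and we use inclusion--exclusion to make this term vanish on all inputs at once. The two resulting models are strictly positive and have binary observed variables, whatever the number of inputs. Completeness of the ID and gID algorithms is a special case.
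\end{abstract}

\section{Introduction}

Causal questions are often posed in terms of $p(\bY(\ba))$, the distribution that outcomes $\bY$ would have if treatments $\bA$ were set to $\ba$. When some causes are hidden, the available data may or may not determine this distribution. Showing that they do requires a formula. Showing that they do not requires two causal models that agree on the data and disagree on $p(\bY(\ba))$.

For observational data the question is settled by the ID algorithm \citep{tian02,shpitser06,huang06}, whose failures are explained by a graphical structure called a \emph{hedge}. Later work added experimental data \citep{bareinboim12}, and led to the gID algorithm for arbitrary collections of experiments \citep{lee19}. \citet{lee20} allowed each experiment to record only an ancestral set of variables. Their main theorem is that the resulting algorithm, aID, is complete.

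The hard part of these theorems is that one pair of models must agree on many inputs, each with its own hedge. \citet{lee19} split hedges into \emph{hedgelets}, assemble them into a \emph{thicket}, and build models on vectors of bits. The proof of \citet{lee20} appeals to this construction, with an amendment for a single root. \citet{kivva22} observed that the thicket models violate the positivity assumption on which the identifying formulas rely. They gave a different proof, which reduces the target first to the joint distribution of its ancestors and then to one district, and treats that district by a linear independence argument. \citet{lee22} restored positivity by modifying the thicket models. Completeness for ancestral marginals can be deduced from completeness of gID, but the work then remains inside one of these constructions.

In this paper we prove the theorem directly from the g-formula. Hedges enter only as sets of vertices, and are never decomposed. The target is not reduced to a simpler one, and neither positivity nor a single root needs separate treatment.

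Several ingredients are borrowed. Hedges, random bits on bidirected edges, and the transport of a parity to the outcome along directed edges come from \citet{shpitser06}. Lemma~\ref{lem:hedge} is the known fact that fixing gets stuck at a hedge \citep[see][Section 4]{shpitser23}. Perturbations along bidirected-connected sets, and the splitting of a monomial among the vertices of such a set, were used by \citet{evans18} to find the tangent cone of a hidden variable model at the uniform distribution. What is new, to our knowledge, is the exact expansion under all interventions in Lemma~\ref{lem:perturb}, and its use for inclusion--exclusion over unions of hedges.

\subsection{Motivating Example}\label{sec:example}

Suppose two treatments affect an outcome and each is confounded with it, so that $X_i\to Y$ and $X_i\leftrightarrow Y$ for $i=1,2$. One trial supplies $p(X_1,Y(x_2))$ and another supplies $p(X_2,Y(x_1))$. We would like to know $p(Y(x_1,x_2))$.

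Let all variables take the values $\pm1$, let the confounders $U_1,U_2$ be independent and uniform, and for $0\le\epsilon<1/18$ put
\[
p(x_i\mid u_i)=\frac{2+x_iu_i}{4},\qquad
p(y\mid x_1,x_2,u_1,u_2)=\frac12+\epsilon\,y\,(1-2x_1u_1)(1-2x_2u_2).
\]
The average of $(2+x_iu_i)(1-2x_iu_i)$ over $u_i$ is zero. Hence $\epsilon$ is invisible in any trial that leaves at least one treatment alone. But $\E[Y(x_1,x_2)]=2\epsilon$, so the target is not identified.

Multiplied out, the perturbation has four terms. They belong to the sets $\{Y\}$, $\{X_1,Y\}$, $\{X_2,Y\}$ and $\{X_1,X_2,Y\}$, and carry the signs $+,-,-,+$. In a general graph no single vertex sees enough to compute such a product. We will see that each of its terms can still be produced jointly by the vertices of the corresponding set.

Section~\ref{sec:prelim} sets up notation and Section~\ref{sec:aid} recalls aID. Section~\ref{sec:complete} constructs the two models and states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

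\section{Graphs and Graphical Models}\label{sec:prelim}

Throughout, $\G$ is an acyclic directed mixed graph (ADMG) on a finite set $\bV$ of observed variables. We write $\pa(V)$ for the parents of $V$ in $\G$, and $\pa(\bF)\equiv\bigcup_{V\in\bF}\pa(V)$. Note that $\pa(\bF)$ may intersect $\bF$. A nonempty set is \emph{connected} if any two of its vertices are joined by a path of bidirected edges inside the set. The maximal connected subsets of a set are its \emph{districts}. Empty products equal $1$.

We specify a causal model for $\G$ by independent hidden variables $\bU=(U_e)$, one for each bidirected edge $e$, and a kernel $P_V(x_V\mid\bz_{\pa(V)},\bu)$ for each $V\in\bV$. Here $\bz_{\pa(V)}$ denotes the values that $V$ receives from its parents, and $P_V$ may depend on $u_e$ only if $V$ is an end of $e$. Sampling each kernel with its own independent noise gives a functional model in the sense of \citet{pearl09}. The model is \emph{positive} if every $P_V$ is strictly positive. Other hidden variable DAGs with latent projection $\G$ are covered in Appendix~\ref{app:other}.

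An intervention setting $\bB$ to $\bb$ is represented by the Single World Intervention Graph (SWIG) $\G(\bV(\bb))$ of \citet{richardson13}. Each vertex of $\bB$ is cut in two. A fixed half takes its outgoing directed edges, and a childless random half keeps its other edges.

\begin{dfn}[Ancestrality]
A set $\bS\subseteq\bV$ is \emph{ancestral} in $\G(\bV(\bb))$ if it contains all of its random ancestors in that graph, or equivalently if $\pa(\bS)\subseteq\bS\cup\bB$.
\end{dfn}

For such a set, summing the other variables out of the (extended) g-formula in reverse topological order gives
\begin{equation}\label{eq:g}
p(\bS(\bb)=\bx)=\E_{\bU}\prod_{V\in\bS}P_V(x_V\mid\bz_{\pa(V)},\bU),
\qquad
z_W\equiv\begin{cases}b_W,&W\in\bB,\\ x_W,&W\in\bS\setminus\bB.\end{cases}
\end{equation}
We allow $\bS$ to intersect $\bB$, so that an experiment may record the natural value of a treatment. When the two sets are disjoint, $\bz$ is simply $(\bx,\bb)$.

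\subsection{Fixing and Intrinsic Sets}

For ancestral $\bS$, the marginal SWIG $\G(\bS(\bb))$ is the subgraph of $\G(\bV(\bb))$ induced by $\bS$ and the fixed vertices. Following \citet{richardson23}, we call a random vertex \emph{fixable} if no other vertex of its district is a descendant of it. \emph{Fixing} such a vertex makes it a fixed vertex and deletes every edge with an arrowhead at it. A set $\bD$ is \emph{intrinsic} in $\G(\bS(\bb))$ if it is a connected subset of $\bS$ and the vertices of $\bS\setminus\bD$ can be fixed one after another.

\section{Identification from Ancestral Marginal Inputs}\label{sec:aid}

The target is $p(\bY(\ba))$, where $\bY$ and $\bA$ are disjoint subsets of $\bV$. The inputs are $\mathbb{Z}=\{p(\bS_i(\bb_i))\}_{i=1}^k$, where each $\bS_i$ is ancestral in $\G(\bV(\bb_i))$. Let $\bY^*$ consist of $\bY$ and all vertices with a directed path to $\bY$ that avoids $\bA$. This set is disjoint from $\bA$ and ancestral in $\G(\bV(\ba))$.

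For each district $\bD$ of $\bY^*$, the aID algorithm of \citet{lee20} looks for an index $i$ such that $\bD$ is intrinsic in $\G(\bS_i(\bb_i))$. If it always finds one, it computes a kernel for each district from the corresponding input, multiplies these kernels, and sums over $\bY^*\setminus\bY$. Only the other outcome concerns us.

\begin{dfn}[Failure]
aID \emph{fails} if some district $\bD$ of $\bY^*$ is intrinsic in none of the graphs $\G(\bS_i(\bb_i))$.
\end{dfn}

The case $\bS_i=\bV\setminus\bB_i$ is gID, and the case of the single input $p(\bV)$ is ID.

\section{Completeness}\label{sec:complete}

To prove completeness we must show that, whenever aID fails, there are two models that agree on $\mathbb{Z}$ and disagree on the target. We start with two lemmas. The first extracts a hedge from an input that contains $\bD$ but is of no use to aID.

\begin{lem}\label{lem:hedge}
Let $\bS$ be ancestral in $\G(\bV(\bb))$, and let $\bD\subseteq\bS$ be connected but not intrinsic in $\G(\bS(\bb))$. Then there is a connected set $\bF$ with $\bD\subsetneq\bF\subseteq\bS$ and $\bF\setminus\bD\subseteq\pa(\bF)\setminus\bB$.
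\end{lem}

From now on, observed variables take values in $\{-1,1\}$. The second lemma attaches to a connected set a term that is seen only by marginals containing the whole set. Terms attached to sets with a common vertex simply add.

\begin{lem}\label{lem:perturb}
Let $p_V=p_V(x_V\mid\bz_{\pa(V)})$, $V\in\bV$, be strictly positive kernels. Let $\bC_1,\dots,\bC_n$ be connected sets, not necessarily distinct, with a vertex in common. Let $f_j$ be any real function of $\bz_{\pa(\bC_j)}$. Then for every sufficiently small $\epsilon\ge0$ there is a positive model $\M_\epsilon$ such that, for every intervention $\bb$ and every $\bS$ ancestral in $\G(\bV(\bb))$,
\begin{equation}\label{eq:perturb}
p^\epsilon(\bS(\bb)=\bx)=\prod_{V\in\bS}p_V
+\epsilon\sum_{j:\,\bC_j\subseteq\bS}f_j\prod_{V\in\bC_j}x_V\prod_{V\in\bS\setminus\bC_j}p_V,
\end{equation}
with $\bz$ as in \eqref{eq:g}.
\end{lem}

Now suppose that aID fails at the district $\bD$. We choose the sets, kernels and functions in Lemma~\ref{lem:perturb} as follows.

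\paragraph{Sets.}
Let $I\equiv\{i:\bD\subseteq\bS_i\}$. For $i\in I$, let $\bF_i$ be the set that Lemma~\ref{lem:hedge} gives for the $i$th input. For each $J\subseteq I$, including $J=\emptyset$, put
\[
\bC_J\equiv\bD\cup\bigcup_{i\in J}\bF_i .
\]
Each $\bC_J$ is connected, contains $\bD$, and satisfies $\bC_J\setminus\bD\subseteq\pa(\bC_J)$.

\paragraph{Kernels.}
Every $W\in\bY^*\setminus\bY$ has a child in $\bY^*$; let it select one. For $V\in\bV$, let $\pi_V$ be the product of $z_W$ over all $W$ that selected $V$. Put
\[
p_V\equiv\frac{2+x_V\pi_V}{4},
\]
so that $V$ equals $\pi_V$ with probability $3/4$.

\paragraph{Functions.}
Put
\[
f_J\equiv(-1)^{|J|}\prod_{V\in\bD}\pi_V\prod_{V\in\bC_J\setminus\bD}\frac{2z_V+\pi_V}{4}.
\]
This is a function of $\bz_{\pa(\bC_J)}$, because $\bC_J\setminus\bD\subseteq\pa(\bC_J)$.

\medskip
Let $\M_\epsilon$ be the models given by Lemma~\ref{lem:perturb}, and fix a small $\epsilon>0$. Equation \eqref{eq:perturb} becomes
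\begin{equation}\label{eq:diff}
(p^\epsilon-p^0)(\bS(\bb)=\bx)=\epsilon\,\Big(\prod_{V\in\bD}x_V\pi_V\Big)
\sum_{J:\,\bC_J\subseteq\bS}(-1)^{|J|}
\prod_{V\in\bC_J\setminus\bD}\frac{2x_Vz_V+x_V\pi_V}{4}
\prod_{V\in\bS\setminus\bC_J}\frac{2+x_V\pi_V}{4}.
\end{equation}
A vertex that is not intervened on has $x_Vz_V=1$, so it contributes the same factor to either of the last two products. On an input, the terms therefore cancel in pairs. On $\bY^*$ there is only one term, and the selected edges carry it to $\bY$. This gives the next two lemmas.

\begin{lem}\label{lem:agree}
For every $i$ and every level $\bb_i$, we have $p^\epsilon(\bS_i(\bb_i))=p^0(\bS_i(\bb_i))$.
\end{lem}

\begin{lem}\label{lem:disagree}
For every level $\ba$, the mean of $\prod_{Y\in\bY}Y(\ba)$ in $\M_\epsilon$ exceeds its mean in $\M_0$ by $\epsilon\,2^{|\bD|-|\bY^*\setminus\bD|}$.
\end{lem}

The theorem follows at once.

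\begin{thm}\label{thm:main}
The aID algorithm is complete. Whenever it fails, there are two positive models with binary observed variables that agree on every input at every level $\bb_i$, and disagree on $p(\bY(\ba))$ at every level $\ba$.
\end{thm}

Since the models are positive, the theorem holds whether or not positivity is part of the definition of identification. Since they are binary, it also holds for any prescribed domains with at least two values each (Appendix~\ref{app:other}).

\section{Conclusions}\label{sec:conclusion}

We have proved completeness of aID, and with it completeness of gID and ID, by expanding one product and cancelling one alternating sum. Ancestrality is what allows each input to be written in the form \eqref{eq:g}, with no sum over unrecorded observed variables. Arbitrary marginals behave differently: \citet{kivva26} give a target that is identified from three marginals but cannot be derived from them by do-calculus. Lemma~\ref{lem:perturb} may still help in that setting. Any marginal of \eqref{eq:perturb} is affine in the functions $f_j$, so for given $p_V$ and $\bC_j$ the search for two indistinguishable models of this form is a linear problem.

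\appendix

\section{Proof of Completeness}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
In $\G(\bS(\bb))$, fix vertices outside $\bD$ for as long as possible, and let $\bF$ be the set of random vertices that remain. Since $\bD$ is not intrinsic, $\bF\supsetneq\bD$. If $\bF$ had a district other than the one containing $\bD$, the last vertex of that district in a topological order would be fixable. So $\bF$ is connected. A childless vertex is also fixable, so every vertex of $\bF\setminus\bD$ has a child in $\bF$ in the SWIG. It therefore lies in $\pa(\bF)$ and not in $\bB$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Every function of $\pm1$ variables is a polynomial. The sum in \eqref{eq:perturb} is linear in the $f_j$ and the sets may repeat, so we may assume that each $f_j$ is a constant times a monomial. Each variable in this monomial is a parent of some vertex of $\bC_j$. We can therefore write $f_j=\prod_{V\in\bC_j}g_{j,V}$, where $g_{j,V}$ is a function of $\bz_{\pa(V)}$.

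For each $j$ and each bidirected edge $e$ with both ends in $\bC_j$, let $U_{e,j}$ be an independent uniform sign. The hidden variable $U_e$ is the tuple of signs on $e$. For $V\in\bC_j$, let $\chi_{j,V}$ be the product of the $u_{e,j}$ over the bidirected edges $e$ joining $V$ to other vertices of $\bC_j$. Define
\[
P_V(x_V\mid\bz_{\pa(V)},\bu)\equiv p_V+x_V\sum_{j:\,V\in\bC_j}\epsilon^{1/|\bC_j|}\,g_{j,V}\,\chi_{j,V}.
\]
This sums to $1$ over $x_V=\pm1$ and is strictly positive for small $\epsilon$, so it defines a positive model for $\G$.

Substitute these kernels in \eqref{eq:g} and expand the product. In each term, every $V\in\bS$ contributes either $p_V$ or the summand for one index $j$. Let $\bT_j\subseteq\bC_j\cap\bS$ be the set of vertices that contribute the summand for $j$. If $\emptyset\ne\bT_j\ne\bC_j$, then by connectedness some bidirected edge $e$ inside $\bC_j$ has exactly one end in $\bT_j$. The sign $U_{e,j}$ then occurs exactly once in the term, which thus has mean zero.

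In the remaining terms each $\bT_j$ is $\emptyset$ or $\bC_j$. The $\bT_j$ are disjoint and the $\bC_j$ share a vertex, so at most one $\bT_j$ is nonempty. If none is, the term is $\prod_{V\in\bS}p_V$. If $\bT_j=\bC_j$, which is possible exactly when $\bC_j\subseteq\bS$, then every sign $U_{e,j}$ occurs twice and the term is $\epsilon f_j\prod_{V\in\bC_j}x_V\prod_{V\in\bS\setminus\bC_j}p_V$. Adding these terms gives \eqref{eq:perturb}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
Apply \eqref{eq:diff} to $\bS_i(\bb_i)$. If $i\notin I$, then $\bS_i$ contains no $\bC_J$ and the sum is empty. If $i\in I$, pair each $J\subseteq I\setminus\{i\}$ with $J\cup\{i\}$. The sets $\bC_J$ and $\bC_{J\cup\{i\}}$ differ only in vertices of $\bF_i\setminus\bD$, and these vertices lie in $\bS_i\setminus\bB_i$. Hence the two terms are both present or both absent, and $x_Vz_V=1$ at every vertex where the two sets differ. The terms thus have the same factors and opposite signs, and they cancel.
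\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disagree}]
Apply \eqref{eq:diff} to $\bY^*(\ba)$. For $J\ne\emptyset$ the set $\bC_J$ is connected and strictly contains the district $\bD$, so it is not contained in $\bY^*$. Only $J=\emptyset$ remains. Writing $m_V\equiv x_V\pi_V$, we obtain
\[
(p^\epsilon-p^0)(\bY^*(\ba)=\bx)=\epsilon\prod_{V\in\bD}m_V\prod_{V\in\bY^*\setminus\bD}\frac{2+m_V}{4}.
\]
Each $W\in\bY^*\setminus\bY$ has $z_W=x_W$ and occurs in exactly one $\pi_V$, where $V\in\bY^*$. Hence $\prod_{Y\in\bY}x_Y=\prod_{V\in\bY^*}m_V$. Moreover, $\bx\mapsto(m_V)$ is a bijection of $\{-1,1\}^{\bY^*}$, because $x_V=m_V\pi_V$ can be recovered in topological order. Multiplying the display by $\prod_{Y\in\bY}x_Y$ and summing over $\bx$, we find that the means differ by
\[
\epsilon\prod_{V\in\bD}\Big(\sum_{m=\pm1}m^2\Big)\prod_{V\in\bY^*\setminus\bD}\Big(\sum_{m=\pm1}\frac{m(2+m)}{4}\Big)
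=\epsilon\,2^{|\bD|}\,2^{-|\bY^*\setminus\bD|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If aID fails, the construction of Section~\ref{sec:complete} gives positive models $\M_0$ and $\M_\epsilon$ with binary observed variables. They agree on the inputs by Lemma~\ref{lem:agree} and disagree on the target by Lemma~\ref{lem:disagree}.
\end{proof}

\section{Other Domains and Other Hidden Variable DAGs}\label{app:other}

The models above use binary observed variables and one hidden variable per bidirected edge. Theorem~\ref{thm:main} transfers to settings where either choice is made in advance.

\paragraph{Domains.}
Split the domain of each $V$ into two nonempty measurable parts, labelled $1$ and $-1$, and fix a distribution on each part. Let $V$ draw a label from $P_V$, evaluated at the labels of its parents, and then draw its value from the distribution for that label. Under any intervention the labels follow the binary model. Given the labels, the values have a distribution that does not depend on $\epsilon$, so the inputs still agree. The labels are functions of the values, so the targets still differ. For discrete domains, choosing distributions of full support on the parts keeps the models positive.

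\paragraph{Hidden variable DAGs.}
Consider any DAG with latent projection $\G$. For each bidirected edge $e$, some hidden vertex has directed paths to both ends of $e$ whose intermediate vertices are all hidden. Let one such vertex generate $U_e$. Let every hidden vertex store what it generates together with the values of all its parents. Each observed $V$ can then read from its parents in the DAG the values of $\pa(V)$ and of every $U_e$ with $e$ at $V$. It can therefore use the same kernel $P_V$, and all interventional distributions of the observed variables are unchanged.

\end{document}
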